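# Padded Transformers with Tensor-Core Arithmetic Compute Exactly Logspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth transformers with logarithmic precision are usually placed in $\mathsf{TC}^0$, and with polynomial padding they are known to equal it. These results assume that long sums are computed in fixed point or rounded only once. Hardware instead rounds a floating-point accumulator repeatedly. We characterize padded transformers exactly under this arithmetic. With the multi-term adder used to model GPU tensor cores, $\mathsf L$-uniform constant-depth log-precision transformers recognize **exactly $\mathsf L$**, the languages decidable in logarithmic space. Two layers, one head per layer, and constant width suffice. With the IEEE adder, they recognize exactly the languages of polynomial-size order-preserving branching programs, a class that contains $\mathsf{NC}^1$. The $\mathsf{TC}^0$ bound therefore fails for both adders unless $\mathsf{TC}^0=\mathsf{NC}^1$. Our characterization covers every precision up to logarithmic, polylogarithmic looping, and both softmax and average hard attention.

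## 1 Introduction

The best-known limit on transformer expressivity is that one forward pass can be simulated by a constant-depth threshold circuit (Merrill & Sabharwal, 2023; Chiang, 2025; see Kolaitis & Sengupta, 2026, for a survey). This $\mathsf{TC}^0$ bound is the standard argument that state tracking and graph connectivity need growing depth or a chain of thought (Merrill & Sabharwal, 2025b).

Appending filler symbols to the input (Pfau et al., 2024) makes the bound tight (Merrill & Sabharwal, 2025a; London & Kanade, 2025). Svete et al. (2026) showed that the resulting equivalence survives changes of width and attention type: constant precision gives $\mathsf{AC}^0$, and logarithmic precision gives $\mathsf{TC}^0$. They work in fixed point and leave open whether their upper bounds hold in floating point.

Earlier work has the same gap. Merrill & Sabharwal (2023) and Chiang (2025) allow floating-point numbers but treat a long sum as one operation. Li et al. (2024) round after every addition, but their $\mathsf{TC}^0$ bound is for numbers without exponent bits.

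We close this gap for two adders. The *serial adder* adds one term at a time, as in IEEE arithmetic. The *block adder* adds several terms at once after truncating them to a common grid, as tensor cores do (Fasi et al., 2021). Figure 1 summarizes the results.

| Depth | Precision | Fixed point† | Serial adder | Block adder |
|---|---|---|---|---|
| $O(1)$ | $O(1)$ | $\mathsf{AC}^0$ | $\mathsf{AC}^0$ ★ | $\mathsf{NC}^1$ |
| $O(1)$ | $O(\log N)$ | $\mathsf{TC}^0$ | $\mathsf{OBP}^0_{\log}\supseteq\mathsf{NC}^1$ | $\mathbf{L}$ |
| $O(\log^d N)$ | $O(1)$ | $\mathsf{AC}^d$ | $\mathsf{AC}^d$ | $\mathsf{NC}^{d+1}$ |
| $O(\log^d N)$ | $O(\log N)$ | $\mathsf{TC}^d$ | $\mathsf{OBP}^d_{\log}\supseteq\mathsf{NC}^{d+1}$ | $\mathsf{BP}^d_{\log}$ |

*Figure 1. Exact expressivity of $\mathsf L$-uniform polynomially padded transformers. The classes $\mathsf{BP}$ and $\mathsf{OBP}$ are defined in Section 2. † Svete et al. (2026) and London & Kanade (2025). ★ Upper bound by Li et al. (2024).*

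1. **Tensor-core arithmetic gives exactly logspace.** In particular, two padded layers decide undirected graph connectivity.

2. **Precision is sequential memory.** An accumulator with $O(b)$ bits is equivalent to a branching program with $2^{O(b)}$ states. The serial adder restricts the program to order-preserving transitions, and the block adder removes this restriction.

3. **Depth collapses to two layers.** Any constant number of layers can be traded for more padding and a constant factor in precision. At each fixed depth, no fixed polynomial budget reaches the whole class.

4. **State tracking needs no padding.** With the block adder, every regular language is recognized at constant depth and constant precision.

**Earlier work.** The non-monotonicity of tensor cores was found by Fasi et al. (2021) and analyzed by Mikaitis (2024). Our contribution is to show that it makes a single sum universal for bounded-space computation. The general idea of computing with rounding errors is older (e.g., Murphy, 2023). Park et al. (2026) study the functions that floating-point transformers can represent, and Chakrabarti et al. (2026) prove precision tradeoffs for one layer. Li et al. (2024) used the fact that serial rounding preserves order to obtain their $\mathsf{AC}^0$ bound. Our token layout, in which one layer fetches bits and the next aggregates them, is adapted from London & Kanade (2025).

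## 2 Preliminaries

Inputs are binary strings of length $N$. All circuit classes are $\mathsf L$-uniform. The function $b=b(N)$ is computable in logspace and satisfies $1\le b=O(\log N)$.

**Floating-point arithmetic.** The format with $p$ significand bits and exponent parameter $e$ is
$$\mathbb F_{p,e}=\{\pm m\,2^j : m,j\in\mathbb Z,\ 0\le m<2^p,\ |j|\le 2^e\}.$$
It has $2^{O(p+e)}$ elements. A result outside its range is replaced by the nearest extreme element. To compute a dot product of $u$ and $v$, an accumulator $c$ starts at $0$ and absorbs the terms $t_i=u_iv_i$ from left to right.

**Definition 2.1 (Adders).**

- The **serial adder** replaces $c$ by the element of $\mathbb F_{p,e}$ nearest to $c+t_i$, with ties to even.
- The **block adder** has $g\ge0$ guard bits and block size $K$. Both are constants, and $K\ge2^{g+2}$ is a power of two. It takes $K$ terms at a time, filling the last block with zeros. If $c$ and these terms all vanish, $c$ stays $0$. Otherwise let their largest absolute value lie in $[2^E,2^{E+1})$. The adder truncates $c$ and each term toward zero to a multiple of the **grid** $2^{E+1-p-g}$. It adds the results exactly and rounds the sum toward zero into $\mathbb F_{p,e}$.

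For the serial adder we set $K=1$ and $g=0$.

The block adder with $p=24$ and $(K,g)=(4,0)$ is the behavior Fasi et al. (2021) report for the NVIDIA V100. Later generations have been modeled with $(8,1)$ and $(16,2)$ (Khattak & Mikaitis, 2025). As is usual in this literature, we let the number of bits depend on $N$.

The remaining scalar operations, such as division and $\exp$, may be implemented in any way that has three properties:

- They run in space $O(p+e)$, as both adders do.
- They are exact when the true result lies in $\mathbb F_{p,e}$.
- $\exp$ returns $0$ when the true result is below half the smallest positive element.

**Looped padded transformers.** Apart from the arithmetic, we use the architecture of Svete et al. (2026). The input is followed by polynomially many padding symbols. Each position starts with a symbol embedding plus a positional encoding (PE). A layer consists of an attention head and a ReLU network with one hidden layer (an MLP), each added to the residual stream.

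From scores $s_{ij}=\langle q_i,k_j\rangle$, softmax attention computes
$$w_{ij}=\exp(s_{ij}),\qquad Z_i=\sum_j w_{ij},\qquad o_i=\sum_j (w_{ij}/Z_i)\,v_j .$$
Average hard attention instead takes $w_{ij}$ to be the indicator of a maximal score. A causal mask sets $w_{ij}=0$ for $j>i$. All these sums and all matrix products use the chosen adder. The model accepts if a designated coordinate at the last position is positive.

A family is $\mathsf L$-uniform if its format, parameters, PEs, padding length, and loop count are computable from $1^N$ in logspace. We write $\mathsf{FLPT}^d_b(\text{adder})$ for the languages of such families with polynomial width, $p+e=O(b)$, and constantly many layers, of which one block is repeated $O(\log^d N)$ times.

All results hold for either attention type, with or without a causal mask. The upper bounds also allow layer normalization and constantly many heads. The constructions use neither.

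**Definition 2.2 (Branching programs).** A **program** with $W\ge2$ states $\{0,\dots,W-1\}$ is a list of instructions $(i,f_0,f_1)$, where $f_0$ and $f_1$ map states to states. It starts in state $0$. On input $y$, the instruction $(i,f_0,f_1)$ applies $f_{y_i}$. The final state must lie in $\{0,1\}$ and is the output. The program is **ordered** if all its maps are nondecreasing.

A **network** is a circuit whose gates are programs. $\mathsf{BP}^d_b$ is the class of languages with $\mathsf L$-uniform networks of polynomial size and depth $O(\log^d N)$, whose programs have polynomial length and $2^{O(b)}$ states. $\mathsf{OBP}^d_b$ is defined in the same way with ordered programs.

On a fixed input, the transitions of an ordered program form a layered graph with no crossing edges. Such programs and the related planar reachability problems are studied by Barrington et al. (1998), Allender et al. (2009), and Doron et al. (2021).

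## 3 Floating-point Sums Can Simulate Automata

Put $\Theta=2^p$. Floating-point numbers are spaced $1$ apart just below $\Theta$ and $2$ apart just above it. A small term can therefore move an accumulator below $\Theta$ while leaving one above $\Theta$ unchanged. This is a conditional instruction, and exact shifts let us place its threshold anywhere.

The block adder can also reverse the order of two accumulators. With $(K,g)=(4,0)$, the block $(1,1,1,1)$ acts as
$$\Theta-2\ \longmapsto\ \Theta+2,\qquad\qquad \Theta\ \longmapsto\ \Theta .$$
We use this overtaking to swap adjacent states. Swaps and order-preserving moves together generate every transition function.

Call a format **admissible** for $W$ if $2^p\ge\max(32W,K)$ and $2^e\ge p+2g+2$. Let
$$\mathcal T=\{0,\pm2,\pm2^{-g}\}\ \text{ for the block adder},\qquad \mathcal T=\{0,\pm2,\pm\tfrac34\}\ \text{ for the serial adder}.$$

**Lemma 3.1.** *Let $f$ be a map on $\{0,\dots,W-1\}$, nondecreasing if the adder is serial. There is a sequence $\sigma_f$ over $\mathcal T$ with the following property. In every admissible format and for every $\lambda=2^{-z}$ with $z\in\{0,\dots,p+g\}$, the terms $\lambda\sigma_f$ move the accumulator*
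$$\text{from }\ \lambda(\Theta+2x)\ \text{ to }\ \lambda(\Theta+2f(x))\qquad\text{for every state }x.$$
*The length of $\sigma_f$ is $O(W^3)$ and a multiple of $K$. It is computable from the table of $f$ in space $O(\log W)$.*

The factor $\lambda$ will be the attention weight. The sequence $\sigma_f$ does not depend on the current state, so all terms of a long computation can be prepared in parallel. All proofs are in Appendix B.

## 4 Padded Constant-depth Transformers Are Branching Programs

### 4.1 Lower Bound

We assign one padding position to each term in Lemma 3.1. In the first layer, the position fetches the bit that its instruction reads and selects its term. In the second layer, uniform attention adds the terms in order, which runs the program. We state the construction for networks so that it also covers looping.

**Lemma 4.1.** *Consider an $\mathsf L$-uniform network of depth $h$ with polynomially many programs, each with polynomial length and at most $W\le\mathrm{poly}(N)$ states. If the adder is serial, suppose the programs are ordered. In any logspace-computable format admissible for $W$ with $p+e=O(\log N)$, an $\mathsf L$-uniform padded transformer evaluates the network by repeating two layers $h$ times.*

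*Its width is $O(\log N)$. Constant width suffices if $p$ is at least a sufficiently large multiple of $\log N$.*

### 4.2 Upper Bound

Conversely, a dot product is a program whose state is the accumulator. For the serial adder this program is ordered.

**Lemma 4.2.** *If $p+e=O(b)$, each layer of an $\mathsf L$-uniform padded transformer of polynomial width is computed by an $\mathsf L$-uniform network of polynomial size and constant depth. Its programs have polynomial length and $2^{O(b)}$ states, and they are ordered if the adder is serial.*

A constant-depth network can then be folded into one program. The ordered case needs care, because the result of a subroutine must be used without breaking the order.

**Lemma 4.3.** *Let $h$ be constant. A depth-$h$ network of programs with at most $W$ states and length at most $T$ is computed by one program with $W^h$ states and length $O(W^2T)^h$. The conversion runs in logspace and preserves orderedness.*

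### 4.3 The Characterization

**Theorem 4.4 (Constant-depth expressivity).** *For every $b$,*
$$\mathsf{FLPT}^0_b(\mathrm{block})=\mathsf{BP}^0_b,\qquad \mathsf{FLPT}^0_b(\mathrm{serial})=\mathsf{OBP}^0_b,$$
*and two layers suffice for every language in these classes. At logarithmic precision, constant width suffices as well, and*
$$\mathsf{NC}^1\ \subseteq\ \mathsf{FLPT}^0_{\log}(\mathrm{serial})\ \subseteq\ \mathsf{FLPT}^0_{\log}(\mathrm{block})\ =\ \mathsf L .$$

Undirected connectivity is in $\mathsf L$ (Reingold, 2008), so two layers with the block adder decide it. The PEs are computed in logspace, but they never see the input. In fixed point, the same class of PEs yields only $\mathsf{TC}^0$.

Since the class is $\mathsf L$, a known lower bound for logspace gives an unconditional separation.

**Corollary 4.5.** *Fix the block adder. For all constants $\ell$ and $k$, some language is recognized by a two-layer padded log-precision family, but by no $\mathsf L$-uniform $\ell$-layer family with padding and width at most $N^k$ and $p+e\le k\log N$.*

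For a fixed automaton, the input positions can themselves supply the terms.

**Corollary 4.6.** *With the block adder, every regular language is recognized by an $\mathsf L$-uniform family of constant depth, constant precision, and width $O(\log N)$, with no padding.*

This includes the $\mathsf{NC}^1$-complete word problem of $S_5$.

## 5 Looped Padded Transformers Are Networks of Branching Programs

Each loop in Lemma 4.1 evaluates one level of a network, and each layer in Lemma 4.2 costs constantly many levels. The characterization therefore extends to looping.

**Theorem 5.1.** *For every integer $d\ge0$ and every $b$,*
$$\mathsf{FLPT}^d_b(\mathrm{block})=\mathsf{BP}^d_b,\qquad \mathsf{FLPT}^d_b(\mathrm{serial})=\mathsf{OBP}^d_b .$$
*Moreover,*
$$\mathsf{OBP}^d_1=\mathsf{AC}^d,\qquad \mathsf{BP}^d_1=\mathsf{NC}^{d+1}\subseteq\mathsf{OBP}^d_{\log}\subseteq\mathsf{BP}^d_{\log}\subseteq\mathsf{AC}^{d+1}.$$

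The union over all $d$ is $\mathsf{NC}$ for both adders, as it is in fixed point. The choice of arithmetic is thus worth at most a logarithmic factor in the number of loops.

## 6 Discussion

**The role of monotonicity.** The three kinds of arithmetic differ in what one addition can do to two possible values of the accumulator. Saturating fixed-point addition never increases their distance. Serial floating-point addition can increase it, but keeps their order. Block addition can reverse their order. We do not know whether the middle class $\mathsf{OBP}^0_{\log}$ equals $\mathsf{NC}^1$, equals $\mathsf L$, or lies strictly between them.

**The role of precision.** The long significand is needed for the accumulator and for reading its result. With the block adder, the values being summed come from a set of six numbers, each zero or a signed power of two. Storing the values with short significands therefore does not by itself restore the $\mathsf{TC}^0$ bound. A significand of $24$ bits is admissible for $2^{19}$ states.

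**The role of summation order.** Our constructions need one accumulator to pass over the keys in a known order. They still work if the maximal score is subtracted before exponentiation, since that score is $0$. They also work if the division by $Z_i$ is postponed, by taking $\lambda=1$ in Lemma 3.1. They do not apply to a kernel that splits the keys into independent partial sums. The theorems concern Definition 2.1. We have not run the constructions on hardware, and we do not claim that training finds them.

**The role of padding.** Corollary 4.5 fixes the depth and bounds padding and precision together. It does not settle the conjecture of Svete et al. (2026) that unpadded fixed-point transformers of arbitrary constant depth miss part of $\mathsf{TC}^0$.

## 7 Conclusion

A repeatedly rounded floating-point sum is a sequential computation, and padding makes it programmable. With the tensor-core adder, padded constant-depth log-precision transformers have exactly the power of logarithmic space. With the IEEE adder, they have exactly the power of ordered branching programs. Any impossibility argument based on the $\mathsf{TC}^0$ bound therefore depends on an assumption about how sums are computed.

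## References

Allender, E., Barrington, D. A. M., Chakraborty, T., Datta, S., and Roy, S. Planar and grid graph reachability problems. *Theory of Computing Systems*, 45(4), 2009.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 38(1), 1989.

Barrington, D. A. M. and Thérien, D. Finite monoids and the fine structure of NC¹. *JACM*, 35(4), 1988.

Barrington, D. A. M., Lu, C.-J., Miltersen, P. B., and Skyum, S. Searching constant width mazes captures the AC⁰ hierarchy. *STACS*, 1998.

Chakrabarti, S., Pitassi, T., and Alman, J. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.

Chiang, D. Transformers in uniform TC⁰. *TMLR*, 2025.

Doron, D., Meka, R., Reingold, O., Tal, A., and Vadhan, S. Pseudorandom generators for read-once monotone branching programs. *RANDOM*, 2021.

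Fasi, M., Higham, N. J., Mikaitis, M., and Pranesh, S. Numerical behavior of NVIDIA tensor cores. *PeerJ Computer Science*, 7:e330, 2021.

Howie, J. M. Products of idempotents in certain semigroups of transformations. *Proc. Edinburgh Math. Soc.*, 17, 1971.

Khattak, F. A. and Mikaitis, M. Accurate models of NVIDIA tensor cores. arXiv preprint, 2025.

Kolaitis, P. and Sengupta, R. On the expressive power of transformers. arXiv:2608.12671, 2026.

Li, Z., Liu, H., Zhou, D., and Ma, T. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

London, C. and Kanade, V. Pause tokens strictly increase the expressivity of constant-depth transformers. *NeurIPS*, 2025.

Merrill, W. and Sabharwal, A. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11, 2023.

Merrill, W. and Sabharwal, A. Exact expressive power of transformers with padding. *NeurIPS*, 2025a.

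Merrill, W. and Sabharwal, A. A little depth goes a long way: The expressive power of log-depth transformers. *NeurIPS*, 2025b.

Mikaitis, M. Monotonicity of multi-term floating-point adders. *IEEE Transactions on Computers*, 73(6), 2024.

Murphy VII, T. GradIEEEnt half decent. *SIGBOVIK*, 2023.

Park, S., Park, Y., and Hwang, G. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.

Pfau, J., Merrill, W., and Bowman, S. R. Let's think dot by dot: Hidden computation in transformer language models. *COLM*, 2024.

Reingold, O. Undirected connectivity in log-space. *JACM*, 55(4), 2008.

Santhanam, R. and Williams, R. On uniformity and circuit lower bounds. *Computational Complexity*, 23(2), 2014.

Svete, A., Merrill, W., Cotterell, R., and Sabharwal, A. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. *ICML*, 2026. arXiv:2605.30523.

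## A Theoretical Gadgets

### A.1 Elementary Maps

The **raise** $r_a$ sends $a$ to $a+1$. The **lowering** $l_a$ sends $a$ to $a-1$. The **swap** $s_a$ exchanges $a$ and $a+1$. Each fixes all other states. The following decomposition is classical (cf. Howie, 1971). We give a schedule that is computable in logspace.

**Lemma A.1.** *Every nondecreasing map on $W$ states is a composition of at most $W^2$ raises and lowerings. Every map is a composition of at most $2W^2$ raises, lowerings, and swaps. The compositions are computable in space $O(\log W)$.*

*Proof.* Let $f$ be nondecreasing, and put pebble $i$ on state $i$.

First take the pebbles with $f(i)>i$ in decreasing order of $i$, and apply $r_i,\dots,r_{f(i)-1}$ for each. When pebble $i$ starts, the states $i,\dots,f(i)-1$ hold no other pebble. Indeed, a pebble $j<i$ has not moved. A pebble $j>i$ has either moved to $f(j)\ge f(i)$ or still sits at $j\ge f(j)\ge f(i)$. So only pebble $i$ moves, and it ends at $f(i)$.

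Next take the pebbles with $f(i)<i$ in increasing order of $i$, and apply $l_i,\dots,l_{f(i)+1}$ for each. A pebble $j<i$ is already at $f(j)\le f(i)$, and a pebble $j>i$ is at a state $\ge j$. Again only pebble $i$ moves.

For arbitrary $f$, first sort the pebbles by their targets using insertion sort. For $i=0,1,\dots$, this moves pebble $i$ left by $|\{j<i:f(j)>f(i)\}|$ swaps. What remains is the nondecreasing map that lists the values of $f$ in sorted order. All the counts and ranks involved are computable in logspace. ∎

### A.2 Exact Sums

For both adders, three facts follow directly from Definition 2.1.

- **(E1)** A block of zeros leaves the accumulator unchanged.
- **(E2)** If a dot product has one nonzero term and that term lies in $\mathbb F_{p,e}$, the result is exact.
- **(E3)** Let $\mu$ be a power of two with $1\le\mu\le2^{2^e}$. If all terms are multiples of $\mu$, and all terms and partial sums have absolute value below $2^p\mu$, the result is exact.

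For (E1) and (E2), every element of the format is a multiple of the grid that it determines. For (E3), the grid divides $\mu$ and every partial sum is representable. We treat a bias as one more term.

### A.3 Attention by Label

**Lemma A.2.** *Use an admissible format and a sequence of length $M$. Give each position a query label and a key label in $\{0,\dots,M\}$, such that every query label equals the key label of some visible position. There are PEs and a head for which $w_{ij}=1$ if $j$ is visible to $i$ and their labels match, and $w_{ij}=0$ otherwise. The head uses $O(\log M)$ coordinates, or $O(1)$ coordinates if $2^p>4M^2$.*

*If there is one match, then $Z_i=1$. If the matches are $S$ consecutive positions that form whole blocks, then $Z_i=\min(S,2^{p+g})$.*

*Proof.* Let $C=2^{e+1}$, which lies in the format. Every score $s\le-C$ satisfies $\exp(s)<2^{-2^e-1}$, so its exponential evaluates to $0$. It suffices to give matches the score $0$ and mismatches a score of at most $-C$. Both attention types then produce the stated weights.

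Write the query label $a$ and the key label $a'$ as bit vectors. Use the query $-C(a,\mathbf 1-a)$ and the key $(\mathbf 1-a',a')$. Every term is $0$ or $-C$, and all terms vanish exactly when $a=a'$. The first nonzero block brings the accumulator to at most $-C$, and later blocks cannot increase it.

If $2^p>4M^2$, treat the labels as integers. Use the query $-C(a^2,-2a,1)$ and the key $(1,a',a'^2)$. By (E3), the score is exactly $-C(a-a')^2$.

A single match gives $Z_i=1$ by (E2). Now consider whole blocks of ones. The serial adder counts exactly up to $2^p$ and stays there, because $2^p+1$ rounds to $2^p$. For the block adder, the grid is at most $1$ while $c<2^{p+g}$, and every multiple of $K$ up to $2^{p+g}$ is representable. So it counts exactly up to $2^{p+g}$. At that value the grid is $2$, and all further ones are truncated to zero. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

By admissibility, the format has spacing $\lambda$ on $[\lambda\Theta/2,\lambda\Theta]$ and spacing $2\lambda$ on $[\lambda\Theta,2\lambda\Theta]$, and it contains $\lambda\mathcal T$. The grid also scales with $\lambda$. We may therefore measure everything in units of $\lambda$.

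Encode the integer $x$ by $c=\Theta+2x$. We will only use $|x|\le W+3\le\Theta/8$, so every code is an even integer in $[3\Theta/4,5\Theta/4]$.

**Shifts.** A block whose only nonzero term is $\pm2$ changes $x$ by $\pm1$. The grid is at most $2$ and the result is representable, so this step is exact. Repeating it gives any shift we need.

**Conditional steps.** Define
$$C^j_\theta(x)=\begin{cases}x+j&\text{if }x<\theta,\\ x&\text{if }x\ge\theta.\end{cases}$$

For the block adder and $j\in\{-1,1,2\}$, use one block containing $2|j|2^g\le K$ copies of $\operatorname{sign}(j)\,2^{-g}$, with zeros elsewhere.

- If $x<0$, then $\Theta/2\le c<\Theta$ and the grid is $2^{-g}$. Every term survives, and the result is the representable number $c+2j$.
- If $x\ge0$, the grid is $2^{1-g}$. Every term is truncated to zero, and the result is $c$.

This realizes $C^j_0$.

For the serial adder, use the two terms $\frac34,\frac34$. If $x<0$, then $c\le\Theta-2$, and each term raises $c$ by $1$. If $x\ge0$, the spacing above $c$ is $2$, and each term is rounded away. This realizes $C^1_0$. Similarly, the terms $-\frac34,-\frac34$ each lower $c$ by $1$ when $c\le\Theta$, and are rounded away when $c\ge\Theta+2$. This realizes $C^{-1}_1$.

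Shifting before and after such a step moves its threshold to any $\theta\in[-1,W]$, at a cost of $O(W)$ blocks.

**Elementary maps.** Apply the following steps from left to right:
$$r_a:\ C^{1}_{a+1},\ C^{-1}_{a+1};\qquad l_a:\ C^{-1}_{a+1},\ C^{1}_{a-1};\qquad s_a:\ C^{-1}_{a+2},\ C^{-1}_{a-1},\ C^{2}_{a}.$$
The trajectories are as follows.

| | $x\le a-1$ | $x=a$ | $x=a+1$ | $x\ge a+2$ |
|---|---|---|---|---|
| $r_a$ | $x+1,\ x$ | $a+1,\ a+1$ | fixed | fixed |
| $l_a$ | $x-1,\ x$ | $a-1,\ a-1$ | fixed | fixed |
| $s_a$ | $x-1,\ x-2,\ x$ | $a-1,\ a-1,\ a+1$ | $a,\ a,\ a$ | fixed |

Only the swap uses $C^2$, so both adders realize raises and lowerings. The values in the table lie in $[-2,W-1]$, and the thresholds lie in $[-1,W]$. Hence $|x|\le W+3$ throughout, including during the shifts.

By Lemma A.1, $f$ is a composition of $O(W^2)$ available elementary maps. Concatenating their blocks gives $\sigma_f$, with the stated length and space bound. ∎

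### B.2 Proof of Lemma 4.1

**Term lists.** For each gate of the network, form a list of slots. Each slot has a source, which is an input or an earlier gate, and two terms $t^0,t^1\in\mathcal T\cup\{\Theta\}$.

The first block of the list holds the single nonzero term $\Theta$, whatever its source bit is. For each instruction $(i,f_0,f_1)$, extend $\sigma_{f_0}$ and $\sigma_{f_1}$ by zero blocks to a common length. Append one slot for each pair of corresponding terms, with source $i$. Finally, extend all lists with zero slots to a common length $S$ that is a power of two and a multiple of $K$. Slots with $t^0=t^1$ may use the first input as their source.

**Layout.** After the input, add filler positions up to a multiple of $K$. Then give each gate a segment of $S$ positions, one per slot, in topological order with the output gate last. The last position of a segment is the gate's *home*. The home of an input is its own position.

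Every position has registers $\mathit{val}$, $y$, $\mathit{term}$, and $o$. Initially $\mathit{val}$ holds the input bit at input positions, and all other entries are zero. The PE contains the attention labels, a flag $\eta$ for gate homes, and one-hot vectors $a^0,a^1$ for $t^0,t^1$. Positions outside the segments have $t^0=t^1=0$.

**First layer.** By Lemma A.2, each slot attends to the home of its source and copies that position's $\mathit{val}$ into $y$. Other positions attend to themselves.

For each possible term $t$, the MLP has hidden units $\operatorname{ReLU}(a^0_t-y)$ and $\operatorname{ReLU}(a^1_t+y-1)$, both with output weight $t$ into $\mathit{term}$. Exactly one of all these units equals $1$, and the rest vanish. So the MLP writes $t^y$. It also clears $y$ by subtracting $\operatorname{ReLU}(y)$. These operations are exact by (E2) and (E3).

**Second layer.** Each gate home attends to its own segment, using $\mathit{term}$ as the value and writing to $o$. Every other position attends only to position $1$ and receives $o=0$.

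By Lemma A.2, the normalizer at a gate home is $Z=\min(S,2^{p+g})$. So the attention weight is exactly $\lambda=1/Z$ inside the segment and zero outside it. By (E1), only the segment affects the sum. Its first block sets the accumulator to $\lambda\Theta$, the code of state $0$. By Lemma 3.1, the remaining blocks execute the instructions. Thus
$$o=\lambda(\Theta+2s),$$
where $s\in\{0,1\}$ is the program's output on the current values of its sources.

The MLP adds
$$\operatorname{ReLU}\!\big(\tfrac Z2\,o-\tfrac\Theta2\big)-\operatorname{ReLU}(\mathit{val}+\eta-1)$$
to $\mathit{val}$. By (E3), this replaces $\mathit{val}$ by $s$ at gate homes and changes nothing elsewhere. The MLP also clears $o$ and $\mathit{term}$, using $u=\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$ and (E2).

**Correctness and resources.** By induction, after $r$ repetitions every gate of depth at most $r$ holds its correct value. After $h$ repetitions, the last position holds the output. No position attends to a later one, so a causal mask changes nothing. The sequence has polynomial length, and all PEs are computable in logspace. Apart from the labels, we use constantly many coordinates, so Lemma A.2 gives both width bounds. ∎

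### B.3 Proof of Lemma 4.2

AND, OR, and NOT are ordered programs with two states. Represent each scalar $u$ of the computation by the bits $[u=a]$ for $a\in\mathbb F_{p,e}$. There are $2^{O(b)}\le\mathrm{poly}(N)$ such bits per scalar. Each output bit of a scalar operation is an OR of ANDs over the operand values that produce it.

For a dot product, take the states to be $\mathbb F_{p,e}$ in increasing order, and begin with the constant map to the number zero. For each block, list all assignments to its $2K$ operands. There are polynomially many. For each assignment, add an instruction that reads an AND gate testing that assignment. It applies the corresponding accumulator update if the test succeeds, and the identity otherwise. Exactly one test per block succeeds, so the program follows the accumulator.

Ending with the map $c\mapsto[c\ge a]$ computes a threshold bit of the result. The bit $[c=a]$ is obtained from two consecutive thresholds.

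For the serial adder, every update is nondecreasing in $c$, because both addition of a fixed term and rounding are nondecreasing. All the programs are then ordered. A maximum is handled in the same way, using the nondecreasing updates $c\mapsto\max(c,a)$.

A layer consists of constantly many stages of dot products, maxima, and scalar operations. This remains true with layer normalization or constantly many heads. All transition tables are computable in space $O(p+e)=O(\log N)$, and the parameters and PEs are computable in logspace. ∎

### B.4 Proof of Lemma 4.3

We use induction on the depth. Suppose that each bit read by the output gate is computed by a program with $W'$ states and length at most $T'$. Use states $(s,u)$ in lexicographic order, where $s$ is a state of the output gate and $u$ is a subroutine state. Between subroutine calls, $u=0$.

**General programs.** To execute an instruction that reads $y$, run the program for $y$ on the second coordinate. Then map $(s,u)$ to $(f_{\min(u,1)}(s),0)$.

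**Ordered programs.** First note that an ordered program can be negated with two extra instructions. Conjugate all its maps by the reversal $u\mapsto W'-1-u$, begin with the constant map to $W'-1$, and end with $u\mapsto[u=W'-1]$.

By Lemma A.1, each instruction is a sequence of at most $2W^2$ steps of the form "if $y=\beta$, apply $\varphi$", where $\varphi$ is a raise or a lowering. We implement these steps as follows.

- If $\varphi$ is a raise, compute $[y=\beta]$ on the second coordinate. Then map $(s,0)$ to $(s,0)$, and map $(s,u)$ to $(\varphi(s),0)$ for $u\ge1$. This map is nondecreasing because $s\le\varphi(s)\le s+1$.
- If $\varphi$ is a lowering, compute $[y\ne\beta]$. Then map $(s,0)$ to $(\varphi(s),0)$, and map $(s,u)$ to $(s,0)$ for $u\ge1$. This map is nondecreasing because $s-1\le\varphi(s)\le s$.

Running an ordered program on the second coordinate also preserves the lexicographic order.

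In both cases, finish by mapping $(s,u)$ to the state numbered $\min(s,1)$. The new program has $WW'$ states and length $O(W^2TT')$. Each level of the conversion runs in logspace, and there are constantly many levels. ∎

### B.5 Proofs of Theorems 4.4 and 5.1

**The equivalences.** For $W=2^{O(b)}$ there is an admissible format with $p+e=O(b)$. Lemmas 4.1 and 4.2 therefore give both inclusions, for each adder and every $d$. For $d=0$, first apply Lemma 4.3 to obtain a single program. Lemma 4.1 then uses only two layers. When $b=\log N$, we can choose $p$ large enough for constant width.

**$\mathsf{BP}^0_{\log}=\mathsf L$.** By Lemma 4.3, a language in $\mathsf{BP}^0_{\log}$ has a single $\mathsf L$-uniform program of polynomial size. A logspace machine runs it by storing the state and an instruction counter.

Conversely, take a logspace decider whose input head stays on the $N$ input cells. Use its polynomially many configurations as states, with the initial configuration numbered $0$. Instruction $i$ reads input bit $i$, advances each non-halting configuration whose input head is at $i$, and fixes all other configurations. A sweep over $i=1,\dots,N$ advances the computation by at least one step unless it has halted. Polynomially many sweeps, followed by a map to the answer, give the required program.

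**$\mathsf{NC}^1\subseteq\mathsf{OBP}^0_{\log}$.** Unfold the circuit into a complete binary AND/OR formula of depth $H=O(\log N)$, with literals at the leaves. Use the states $0,\dots,2^H$, and cap all maps at $2^H$. For a subformula $\phi$ of height $j$, we build an ordered instruction list that sends each multiple $x\le2^H-2^j$ of $2^j$ to $x+2^j\phi$.

A leaf adds the value of its literal. An internal node runs the lists of its two children, reaching $x+2^{j-1}(\phi_1+\phi_2)$. It then rounds to a multiple of $2^j$, downward for AND and upward for OR. All these maps are nondecreasing. At the root, finish with $x\mapsto[x=2^H]$. The list follows a postorder traversal of the formula, so it is computable in logspace.

**$\mathsf{NC}^{d+1}$.** Evaluate a circuit of depth $O(\log^{d+1}N)$ by updating all gates in parallel that many times. Group the updates into $O(\log^dN)$ rounds of $\lceil\log N\rceil$ updates each. Every value after a round is a formula of logarithmic depth in the values before it. The previous construction gives $\mathsf{NC}^{d+1}\subseteq\mathsf{OBP}^d_{\log}$.

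Barrington's (1989) theorem converts a formula of depth $O(\log N)$, in logspace, into a program with five states and polynomial length. This gives $\mathsf{NC}^{d+1}\subseteq\mathsf{BP}^d_1$.

For the upper bounds, compose the transition maps of each program along a balanced binary tree. With constantly many states, one composition has constant size, so $\mathsf{BP}^d_1\subseteq\mathsf{NC}^{d+1}$. With polynomially many states, one composition is in $\mathsf{AC}^0$, so $\mathsf{BP}^d_{\log}\subseteq\mathsf{AC}^{d+1}$.

**$\mathsf{OBP}^d_1=\mathsf{AC}^d$.** Boolean gates are ordered two-state programs, which gives one inclusion. For the other, every orbit of a nondecreasing map on a finite chain is monotone and so reaches a fixed point. These maps therefore form an aperiodic monoid. Products in a fixed finite aperiodic monoid are computable in uniform $\mathsf{AC}^0$ (see Barrington & Thérien, 1988). Replacing each gate of the network by such a circuit completes the proof. ∎

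### B.6 Proof of Corollary 4.5

Apply Lemmas 4.2 and 4.3 to a family with the stated bounds. They produce $\mathsf L$-uniform branching programs of size $O(N^c)$, where $c$ depends only on $\ell$, $k$, and the adder. Santhanam & Williams (2014) prove that, for every $c$, some language in $\mathsf L$ has no $\mathsf L$-uniform branching programs of size $O(N^c)$. By Theorem 4.4, a two-layer padded family recognizes this language. ∎

### B.7 Proof of Corollary 4.6

Take an automaton with $W\ge2$ states and start state $0$. Extend all sequences $\sigma_f$ by zeros to a common constant length $R$ that is a multiple of $K$. Choose a constant admissible format in which $2^p$ is a sufficiently large multiple of $R+W$.

An MLP can then evaluate any table with entries in the format on $O(R+W)$ Boolean coordinates. It uses one hidden unit $\operatorname{ReLU}(1-\text{number of mismatches})$ per assignment, and it is exact by (E2) and (E3).

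Assume $N\ge\max(R,2^{p+g})$. Divide the input into $r=\lfloor N/R\rfloor$ full chunks of length $R$ and a remainder. Using $2R$ layers and Lemma A.2, each position $j$ fetches the symbols at positions $\max(1,j-i)$ for $0\le i<2R$. Its PE gives its offset within its chunk and says whether it lies in the first chunk or in the remainder. A table lookup then writes the following terms:

- Chunk $1$ holds $\Theta$ followed by zeros.
- Chunk $i$, for $2\le i\le r$, holds $\sigma_f$, where $f$ is the transition map of input chunk $i-1$.
- The remainder holds zeros.

The last position now attends to all positions. The computation in Lemma A.2 gives $Z=2^{p+g}$. By Lemma 3.1, the output is $o=(\Theta+2x)/Z$, where $x$ is the state after the first $r-1$ chunks.

An MLP recovers $x=\frac Z2o-\frac\Theta2$ exactly. The next MLP converts it to one-hot form, using
$$[x=a]=\operatorname{ReLU}(x-a+1)-2\operatorname{ReLU}(x-a)+\operatorname{ReLU}(x-a-1).$$
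Fewer than $2R$ symbols remain unprocessed, and the last position has already fetched them. A final table lookup gives the answer. The attention heads in these last layers have zero value matrices.

For the finitely many shorter lengths, the last position fetches the whole input and looks up the answer, in a larger constant format if necessary. ∎
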